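# Exact Expressivity of Entity-Labeling GNN in Rule Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) with labeled entities are a standard tool for learning rules on knowledge graphs (KGs). When only the query entity is labeled (QL-GNN), the first-order rules they can learn are those of graded modal logic with one constant. EL-GNN also labels every entity whose out-degree exceeds a threshold $d$, and for general $d$ only sufficient conditions were known. We determine its first-order expressivity exactly. The answer is graded modal logic with several variables and comparisons of labels. It holds for every finite $d$, with or without inverse triplets, on KGs of unbounded degree. Without inverse triplets it also holds for $d=\infty$, which recovers the theorem for QL-GNN. We also determine when equality tests between labels suffice. With inverse triplets they suffice exactly when $d\le2$. From $d=3$ on, the logic needs the order of the labels even for rules that never mention labels.

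## 1 Introduction

A knowledge graph (KG) stores facts as typed edges between entities. KG reasoning answers queries $(h,R,?)$ from these facts, often because a rule connects the query entity $h$ to the answer. NBFNet (Zhu et al., 2021) and RED-GNN (Zhang & Yao, 2022) do this by marking $h$, passing messages, and scoring each candidate from its final representation.

Qiu et al. (2024) call this design QL-GNN. Their main theorem says that it learns a first-order rule if and only if the rule belongs to $\mathrm{CML}[G,\mathsf h]$, graded modal logic with a constant for $h$. To reach more rules they propose EL-GNN, which also gives unique labels to all entities of out-degree larger than $d$. They exhibit rules that become learnable, but give no converse.

The known characterizations do not supply this converse. They rely on unraveling the graph into a tree or on bounding its degree. A uniquely labeled entity cannot be duplicated, and EL-GNN labels unboundedly many entities, which may be connected in any way. Once the usual inverse triplets are added, even their unlabeled neighbors cannot be duplicated, because a labeled entity can count them.

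In this paper, we extend the theorem of Qiu et al. from one label to the whole EL-GNN family. Our contributions are as follows:

- We define a logic $\mathrm{LML}[\prec]$ and prove that it describes exactly the first-order rules learned by EL-GNN (Theorem 3.1). The theorem for QL-GNN is a special case.
- We cover inverse triplets for every finite threshold. The proof replaces unraveling by a rewiring of the unlabeled entities.
- We classify the settings in which the order $\prec$ on labels can be dropped (Theorem 4.1). With inverse triplets, the boundary lies between $d=2$ and $d=3$.

## 2 A common framework for query and entity labeling

Fix finitely many entity properties $P_i$ and a finite nonempty set $\mathcal R$ of relations. A KG is finite, and the head and tail of each triplet are different. We write $R(u,v)$ for the triplet $(u,R,v)$ and put $\mathcal N_R(v)=\{u: R(u,v)\}$. There are two modes of message passing.

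- **One-way:** messages follow the given triplets, and $\mathcal R^*=\mathcal R$. This is the setting of the theorem of Qiu et al.
- **Two-way:** each $R(u,v)$ is accompanied by $R^{-1}(v,u)$, and $\mathcal R^*=\mathcal R\cup\mathcal R^{-1}$.

The out-degree of $v$ is the number of triplets with head $v$. In the two-way mode it includes inverse triplets, and we simply call it the degree.

Fix $d\in\{0,1,\dots,\infty\}$. Let $K$ consist of $h$ and all entities of out-degree larger than $d$, and let $U$ consist of the other entities. A *labeled KG* is a KG with a query entity $h$ and an injective map $\lambda:K\to\{1,2,\dots\}$ satisfying $\lambda(h)=1$.

The initial representation $\mathbf e_v^{(0)}$ encodes the properties of $v$ and its label, if any. An EL-GNN applies a fixed number $L$ of layers

$$\mathbf e_v^{(k)}=\delta_k\Big(\mathbf e_v^{(k-1)},\ \phi_k\big(\{\!\{\psi_k(\mathbf e_u^{(k-1)},R): R\in\mathcal R^*,\ u\in\mathcal N_R(v)\}\!\}\big)\Big)$$

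with arbitrary functions $\delta_k,\phi_k,\psi_k$. It then maps $\mathbf e_t^{(L)}$ to true or false. QL-GNN is the case $d=\infty$. A network is *simple* if its labels are one-hot and its layers have the form

$$\mathbf e_v^{(k)}=\sigma\Big(\mathbf e_v^{(k-1)}\mathbf C_k+\sum_{R\in\mathcal R^*}\sum_{u\in\mathcal N_R(v)}\mathbf e_u^{(k-1)}\mathbf A_{k,R}+\mathbf b_k\Big),\qquad \sigma(x)=\min(\max(0,x),1).$$

## 3 Expressivity of EL-GNN

We first introduce the logic, then state the characterization, and finally compare it with the theorem for QL-GNN.

### 3.1 Expressivity analysis with a logic of labels

We use three predicates about labels:

- $P_h(y)$ says that $y$ is the query entity.
- $y\doteq z$ says that $y$ and $z$ are the same *labeled* entity.
- $y\prec z$ says that both are labeled and $\lambda(y)<\lambda(z)$.

A *rule formula* $\varphi(x)$ is any first-order formula built from properties, relations, equality and these predicates. It is *plain* if it does not use $\prec$. Since being labeled is a first-order condition, plain formulas are equivalent to ordinary first-order rules $R(\mathsf h,x)$.

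EL-GNN *learns* $\varphi$ if one network outputs the truth value of $\varphi(t)$ for every labeled KG and every entity $t$. As in Qiu et al. (2024), this concerns expressivity and not training. Equivalence of formulas is taken over all labeled KGs of the given mode and threshold.

*Labeled modal logic* (LML) is defined by recursion:

- **Base case:** $\top$, $P_i(y)$, $P_h(y)$ and $y\doteq z$ are formulas.
- **Recursion rule:** if $\varphi,\varphi'$ are formulas, so are $\neg\varphi$, $\varphi\wedge\varphi'$ and $\exists^{\ge N}y\,(R(y,z)\wedge\varphi)$, where $R\in\mathcal R^*$ and $y,z$ are different variables.

$\mathrm{LML}[\prec]$ also has the atoms $y\prec z$. In graded modal logic (CML), the formula $\varphi$ under the quantifier may mention only $y$. Here it may also mention earlier variables. LML has no atom for equality of unlabeled entities.

### 3.2 What kind of rule structures can EL-GNN learn?

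#### 3.2.1 Expressivity of EL-GNN

**Theorem 3.1 (Logical expressivity of EL-GNN).** *Consider the one-way mode with any $d\le\infty$, or the two-way mode with any $d<\infty$. For a rule formula $\varphi(x)$, the following are equivalent.*

*(a) EL-GNN learns $\varphi$.*

*(b) There is $L$ such that, for every $n$, some simple $L$-layer EL-GNN computes $\varphi$ on all labeled KGs whose labels are at most $n$.*

*(c) $\varphi$ is equivalent to a formula of $\mathrm{LML}[\prec]$.*

The theorem is proved in Appendix A. The main work is (a)⇒(c) in the two-way mode. A first-order rule can inspect cycles of unlabeled entities, which the network cannot see, so we rewire these entities in a way that the logic can describe. Rare entities receive a canonical wiring. Among common entities, we make every possible local wiring occur many times, so that the original wiring no longer matters.

#### 3.2.2 Example

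Qiu et al. motivate EL-GNN with a rule in which two chains leave a shared entity $c$:

$$\exists c,z,z'\ \ R_1(\mathsf h,c)\wedge R_2(c,z)\wedge R_4(z,x)\wedge R_3(c,z')\wedge R_5(z',x).$$

If $d\le1$ in the one-way mode, or $d\le2$ in the two-way mode, every witness $c$ is labeled. The rule is then equivalent to the LML formula

$$\exists z\Big(R_4(z,x)\wedge\exists c\Big(R_2(c,z)\wedge\exists y\big(R_1(y,c)\wedge P_h(y)\big)\wedge\exists z'\big(R_5(z',x)\wedge\exists c'(R_3(c',z')\wedge c\doteq c')\big)\Big)\Big).$$

This formula works whichever entity plays the role of $c$, whereas a CML formula with a constant $\mathsf c$ fixes that entity.

For larger $d$ the rule cannot be learned. Take two copies of its structure that share $h$, and exchange the tails of the two $R_5$-triplets. Only $h$ is labeled and no representation changes, but the rule stops holding.

### 3.3 Comparison with QL-GNN

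**Corollary 3.2 (Qiu et al., 2024, Theorem 3.2).** *In the one-way mode, QL-GNN learns a rule formula if and only if it is equivalent to a formula of $\mathrm{CML}[G,\mathsf h]$.*

This is Theorem 3.1 for $d=\infty$, because $\mathrm{LML}[\prec]$ reduces to $\mathrm{CML}[G,\mathsf h]$ when there is only one label (Lemma A.2).

*Remark.* The one case excluded from Theorem 3.1 must be excluded. Hauke & Wałęga (2026, Theorems 6 and 7) show that strict linear orders are recognized by a GNN with global readout but are not definable in the two-variable counting logic $\mathrm C^2$. In the two-way mode, $h$ can perform a readout over $\mathcal N_{R_1}(h)$. So QL-GNN learns "$x=h$ and $R_2$ linearly orders $\mathcal N_{R_1}(h)$". A definition in $\mathrm{CML}[G,\mathsf h]$ with inverse relations, applied to a directed graph with an added hub $h$, would give a $\mathrm C^2$ definition of linear orders. Thus labeling the high-degree entities restores an exact characterization in this mode.

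## 4 When is the order of labels needed?

The truth of a plain rule does not depend on the labels. One might therefore expect its translation to need only $\doteq$.

**Theorem 4.1 (Role of the label order).**

1. *In the one-way mode with any $d$, and in the two-way mode with $d\le2$, EL-GNN learns a plain rule formula if and only if it is equivalent to an LML formula.*
2. *In the two-way mode with $3\le d<\infty$, over a suitable finite vocabulary, EL-GNN learns a plain rule formula that is equivalent to no LML formula.*

Part 1 is proved together with Theorem 3.1, and part 2 in Appendix A.6. The counterexample attaches unlabeled entities of degree at most three to a pair of labeled entities. A parity constraint forces every admissible wiring to single out one member of the pair. A first-order formula can read off this choice. LML cannot, while $\mathrm{LML}[\prec]$ can make a choice of its own by taking the smaller label.

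## 5 Related Works

### 5.1 Expressivity of GNN

Barceló et al. (2020) characterize the first-order classifiers of unlabeled GNNs by CML, using a theorem of Otto (2019). Kuusisto & Lutz (2026) survey later extensions, including inverse edges and monadic second-order classifiers. With global readout the expected characterization fails (Hauke & Wałęga, 2026). Funk & Kojelis (2026) recover one for bounded degree or bounded aggregation. Theorem 3.1 makes neither assumption.

Soeteman et al. (2026) study GNNs in which *every* node has an identifier. They show that sum aggregation with arbitrary combination functions expresses all queries determined by a fixed-radius neighborhood. They also bound max aggregation by order-invariant first-order logic. Their setting essentially corresponds to our two-way mode with $d=0$. Soeteman & ten Cate (2025) relate the separating power of hierarchical node individualization to graded hybrid logic. Our problem differs in that unboundedly many labeled and unlabeled entities occur together.

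Several ingredients are borrowed. LML is a counting variant of the bounded fragment (Areces et al., 2001) with restricted equality. Passing to an indistinguishable but better-behaved graph is Otto's upgrading method, and Lemma A.4 adapts Hanf's locality argument (see Libkin, 2004). The counterexample uses twisting as in Cai et al. (1992). It also uses entities for subsets, as in Gurevich's example for order-invariant logic (see Libkin, 2004) and the multipedes of Gurevich & Shelah (1996).

### 5.2 Knowledge graph reasoning

The closest work is Qiu et al. (2024), from which we take QL-GNN, EL-GNN and the notion of learning a rule. Huang et al. (2023) independently characterize conditional message passing by a binary version of graded modal logic. Both characterizations concern conditioning on a single source entity.

## 6 Conclusion

We have characterized the first-order rules learned by EL-GNN for every finite degree threshold and both modes of message passing. The same theorem contains the earlier result for QL-GNN. Equality tests between labels account for all learnable plain rules in the one-way mode, and in the two-way mode exactly up to threshold two. Appendix B lists limitations.

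## A Proof

From now on, labeled entities are called *keys*. The *depth* of a formula is its nesting depth of quantifiers.

### A.1 Base results: what can the network see?

Let $w_0(v)$ consist of the properties of $v$ and its label, if any. Define the *views*

$$w_{i+1}(v)=\big(w_i(v),\{\!\{(R,w_i(u)):R\in\mathcal R^*,\ u\in\mathcal N_R(v)\}\!\}\big).$$

Call $\varphi$ *$L$-invariant* if, across all labeled KGs, its truth at $t$ depends only on $w_L(t)$.

**Lemma A.1.** *EL-GNN learns $\varphi$ if and only if $\varphi$ is $L$-invariant for some $L$. Moreover, (b) implies (a).*

*Proof.* By induction, $\mathbf e_v^{(i)}$ is a function of $w_i(v)$. Conversely, there are countably many views, so a network can compute integer codes for them. Under (b), any two labeled KGs are handled by one $L$-layer network, which gives $L$-invariance. ∎

**Lemma A.2.** *On KGs with labels at most $n$, every $\mathrm{LML}[\prec]$ formula of depth $k$ is equivalent to a Boolean combination of one-variable CML formulas of depth at most $k$, with one unary predicate per label. Consequently its truth depends only on the views $w_k$ of its arguments, and (c) implies (b).*

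*Proof.* Expand $\doteq$ and $\prec$ as finite disjunctions over labels, and use induction. In $\exists^{\ge N}y\,(R(y,z)\wedge\varphi)$, distinguish cases by the truth values of those constituents of $\varphi$ whose variable is not $y$. Each case leaves a CML formula in $z$.

For the last claim we use the construction of Barceló et al. (2020). One simple layer computes, in parallel, any conjunctions of literals, disjunctions, and tests $\exists^{\ge N}$ of values already computed. Disjunctive normal form at each depth gives $3k+2$ layers, independently of $n$. ∎

It remains to translate an $L$-invariant rule formula $\varphi$, where $L\ge1$, into the logic.

### A.2 Proof of Theorems 3.1 and 4.1(1): one-way mode

**A companion graph.** Given $(G,t)$, let $K_t$ be the set of keys with a directed walk of length at most $L$ to $t$. A *path* is a sequence $p=(v_0,R_1,v_1,\dots,R_j,v_j)$ with $j\le L$, $v_0\in K_t\cup\{t\}$, and $v_i\in\mathcal N_{R_i}(v_{i-1})\cap U$ for $i\ge1$. Put $\mathrm{end}(p)=v_j$.

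The graph $G^*$ has the paths as entities, with the properties and labels of their ends. Its triplets are $R((p,R,u),p)$, and $R((b),p)$ for $b\in K_t\cap\mathcal N_R(\mathrm{end}(p))$. If $d$ is finite, each key $(b)$ also gets triplets of a fixed relation to $d+1$ new numbered sinks. If $h\notin K_t$, we add an isolated query entity. Added entities have no properties.

Unlabeled entities of $G^*$ have out-degree at most one, and out-degree one occurs only if $d\ge1$. So $G^*$ is a labeled KG.

Suppose that $p$ has length at most $L-i$ and that $\mathrm{end}(p)$ has a walk of length at most $L-i$ to $t$. For $i\ge1$, the in-neighbors of $p$ correspond bijectively to those of $\mathrm{end}(p)$ and satisfy the same conditions for $i-1$. Induction gives $w_i(p)=w_i(\mathrm{end}(p))$. Hence $G\models\varphi(t)$ if and only if $G^*\models\varphi((t))$.

**Types.** Let $q\ge1$ bound the depth of $\varphi$. The *$k$-type* of a tuple is the set of $\mathrm{LML}[\prec]$ formulas of depth at most $k$, with counts at most $q$, that it satisfies. If $\varphi$ is plain, use LML instead. For each tuple length there are finitely many $k$-types, each defined by one formula.

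Suppose $t$ in $G$ and $t'$ in $G'$ have the same $(2Lq+L)$-type. We show that Duplicator wins the $q$-round Ehrenfeucht–Fraïssé game on $(G^*,(t))$ and $(G'^*,(t'))$. It follows that $\varphi$ is a finite disjunction of types.

Duplicator maintains a bijection between prefix-closed sets of paths. It matches $(t)$ with $(t')$ and respects prefixes and relation names. With $j$ rounds left, the two tuples of ends have the same $(2Lj+L)$-type.

If the tuples have the same $(k+1)$-type and $z,z'$ are corresponding entries, then each $k$-type over the tuple occurs equally often in $\mathcal N_R(z)$ and $\mathcal N_R(z')$, counting up to $q$. This permits two kinds of extension.

- *A new child $(p,R,u)$.* Consider the $R$-children of $p$ already chosen whose ends have the same $k$-type over the tuple as $u$. There are fewer than $q$. Their number is the same on the other side, since their types are obtained by substituting variables. So a fresh matching child exists.
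- *A new key $(b)$.* Copy a walk from $b$ to $t$, starting at $t$, in at most $L$ steps. This gives $b'\in K_{t'}$. The path $(b')$ is new because $\doteq$ is preserved.

Any path is thus matched at a cost of at most $2L$ in depth. A sink is answered by matching its key and taking the sink with the same number. The isolated query entity is present on both sides or on neither.

The final map preserves properties and the label predicates in use. It also preserves triplets, since $R((b),p)$ is expressed in $G$ by $\exists y\,(R(y,\mathrm{end}(p))\wedge y\doteq b)$. ∎

### A.3 Tools for the two-way mode

From now on the mode is two-way and $d$ is finite. In A.3 and A.4, *distances are measured inside $U$*, so paths may not pass through keys.

**Colors and rewiring.** For a key $a$ put $\chi_i(a)=a$. For $u\in U$, let $\chi_0(u)$ be its set of properties and let

$$\chi_{i+1}(u)=\big(\chi_i(u),\{\!\{(R,\chi_i(v)):R\in\mathcal R^*,\ v\in\mathcal N_R(u)\}\!\}\big).$$

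We call $\chi_i(u)$ the *$i$-color* of $u$. An *$i$-rewiring* of a labeled KG changes only triplets inside $U$ and preserves, for all $u$ and $R\in\mathcal R^*$, the multiset of the original $i$-colors on $\mathcal N_R(u)$.

**Lemma A.3.** *Within one KG, $\chi_i(u)$ determines $w_i(u)$. An $i$-rewiring preserves the degree, $\chi_{i+1}$ and $w_{i+1}$ of every entity.*

*Proof.* The first claim follows by induction on $i$. So for $j\le i$, the multisets of the original $\chi_j$ and $w_j$ on each $\mathcal N_R(u)$ are preserved. Induction on $j$ gives the second claim. ∎

In particular, $i$-rewirings compose, and they are $j$-rewirings for $j\le i$.

**Balls.** The *$j$-ball* of $u\in U$ consists of the entities of $U$ within distance $j$ of $u$, their properties, the triplets among them, and their triplets with keys. We take it up to isomorphisms that preserve the center and fix each key. Its size $|B|$ counts its unlabeled entities.

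For $i>j$, a $j$-ball *fits* an $i$-color if some entity has both, in some finite loop-free structure whose non-keys have degree at most $d$. Every key of the ball then occurs in the color. So only boundedly many $j$-balls fit a given color.

**Definability.** Colors and balls are examples of *objects*: data of bounded size in which keys occur as atoms. Bounds may depend on the formula, $L$, $d$ and the vocabulary, but not on the KG. An object is coded by one of finitely many shapes together with the increasing tuple of its keys.

First-order logic over $(K,\prec)$ can therefore quantify over objects, count them up to a constant, and order them lexicographically. The word "least" refers to this order. By a finite case distinction, it can also express every relation between objects that is invariant under order-preserving renaming of keys. Without $\prec$, we allow any enumeration of the keys as a code. Quantification, bounded counting, and relations invariant under all renamings remain available.

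The *$(r,T)$-profile* of a KG gives, for each $r$-ball, the number of entities having it, capped at $T$. It is a finite family of relations on $K$.

**Lemma A.4.** *For every first-order $\psi(\bar z)$ there are $r,T\ge1$ such that the truth of $\psi$ at tuples of keys is first-order definable from the structure induced on $K$ and the $(r,T)$-profile, uniformly in the KG. The definition uses $\prec$ only if $\psi$ does.*

*Proof.* Let each variable range over either $K$ or $U$. Define the $r$-ball of a tuple $\bar u$ from $U$ as above, with several centers. We prove the claim by induction, allowing arguments $\bar u$ and supplying their $r$-ball as an extra object. Increasing $r$ or $T$ loses no information.

Atoms, connectives and quantifiers over $K$ are immediate. Consider $\exists y\in U\,\psi$, where radius $r$ suffices for $\psi$. From the $(3r+1)$-ball of $\bar u$ we define the set of $r$-balls of the tuples $\bar uy$.

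For $y$ within distance $2r+1$ of $\bar u$, they can be read off. For any other $y$, the ball is the disjoint union, over the keys, of the $r$-ball of $\bar u$ and the $r$-ball $\gamma$ of $y$. Such a $y$ exists exactly when $\gamma$ occurs more often in the KG than within distance $2r+1$ of $\bar u$. The latter number is bounded and can be read off. ∎

**Lemma A.5 (Insertion).** *Let the $j$-ball $B$ fit the $(i+j+1)$-color $\tau$. Take $|B|$ entities of color $\tau$, called sites, at pairwise distance greater than $2j+3$. Some $i$-rewiring gives one site the $j$-ball $B$ and changes only triplets whose ends lie within distance $j+1$ of sites.*

*Proof.* Take a structure witnessing that $B$ fits $\tau$, and assign one site to each $x\in B$. Imitate, from that site, a shortest path from the center of $B$ to $x$. This gives $\hat x$ within distance $j$ of the site with $\chi_{i+1}(\hat x)=\chi_{i+1}(x)$. Match the triplets at $x$ bijectively with those at $\hat x$, preserving the relation, the direction, and the $i$-color of the other end.

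Each triplet $R(x,y)$ between unlabeled entities of $B$, with $R\in\mathcal R$, now corresponds to triplets $R(\hat x,y')$ and $R(x',\hat y)$. Here $\chi_i(y')=\chi_i(\hat y)$ and $\chi_i(x')=\chi_i(\hat x)$. Replace these two by $R(\hat x,\hat y)$ and $R(x',y')$.

The removed triplets are distinct, since each has exactly one hatted end. Each added triplet joins the surroundings of two different sites, so it is new and is not a loop. The added triplets are distinct: the relation, the ordered pair of sites, and whether the ends are hatted identify each one. Hence this is an $i$-rewiring.

The hatted entities now induce a copy of $B$. Their properties and triplets with keys are correct because their $1$-colors are. If $x$ has distance less than $j$ from the center, every triplet at $\hat x$ inside $U$ has been replaced. So the copy is the whole $j$-ball of its center. ∎

### A.4 Eliminating the unlabeled entities

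The *skeleton* $\mathrm{Sk}_L(H)$ of a labeled KG $H$ is the structure induced on $K$, including $\prec$. It also carries the relations "at least $N$ entities of $U$ have $i$-color $\tau$", for all $N\ge1$ and $i\ge L$, whose arguments are the keys of $\tau$.

**Proposition A.6.** *Let $3\le d<\infty$. Suppose that $L$-rewirings never change the truth of the first-order formula $\psi(\bar z)$ at tuples of keys. Then this truth value is first-order definable in $\mathrm{Sk}_L(H)$, uniformly in $H$.*

We use a theorem of Haxell (2001): if the vertices of a graph of maximum degree at most $\Delta$, where $\Delta\ge1$, are partitioned into sets of size at least $2\Delta$, then some independent set meets all of these sets.

*Proof.* Take $r,T$ from Lemma A.4. It suffices to find an $L$-rewiring of $H$ whose $(r,T)$-profile is definable in $\mathrm{Sk}_L(H)$. The rewiring itself need not be definable. Put

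$$s=3r+L+1,\qquad \rho=s+1,\qquad M=\rho+3s,\qquad \Delta=d^{4s+4}.$$

Let $\kappa$ bound the number of $r$-balls, and the number of $s$-balls, that fit any one $\rho$-color. Let $b$ bound the size of an $s$-ball. Put $m=bT(1+\kappa b)$ and $N=2\Delta m\kappa$.

Let $n_i(u)$ be the number of entities with the $i$-color of $u\in U$. If $u,v\in U$ are adjacent, every entity of color $\chi_{i+1}(u)$ has a neighbor of color $\chi_i(v)$. Hence $n_{i+1}(u)\le d\,n_i(v)$. Since $n_i$ does not increase with $i$, we get

$$n_{i+j}(u)\le d^j\,n_i(v)\quad\text{whenever }\mathrm{dist}(u,v)\le j.$$

Call $u$, and the color concerned,

- *common* if $n_\rho(u)\ge N$,
- *abundant* if $n_{\rho+2s}(u)\ge d^{2s}N$,
- *rare* if $n_M(u)\le d^{3s}N$.

An entity may be both common and rare. The inequality gives two facts, valid in $H$ and in every $M$-rewiring of $H$.

**(F1)** Every entity within distance $2s$ of an abundant entity is common.

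**(F2)** Every entity within distance $s$ of a non-abundant entity is rare.

**Step 1: wire the rare entities canonically.** A *bundle* is the set of triplets $R(u,v)$ inside $U$ with given $R\in\mathcal R$, $\chi_M(u)$ and $\chi_M(v)$. It is *small* if it has at most $S=d^{3s+1}N$ members. Every triplet inside $U$ at a rare entity lies in a small bundle.

The $(M+1)$-color of an entity determines how often it is a head, and how often a tail, in each bundle. So smallness is definable. Moreover, every entity on a small bundle, and every rare entity, has $n_{M+1}\le S$.

Number the members of each $(M+1)$-color class of size at most $S$ consecutively. The *name* of such an entity is its color together with its number. The set of names is a definable set of objects.

Replace each small bundle by the least loop-free set of $R$-triplets between names that has the same head count and tail count at every name. Such a set exists, namely the bundle itself. Different bundles cannot collide. The result is an $M$-rewiring $H_1$ in which the triplets at rare entities are definable in terms of names. By (F2):

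**(F3)** The $s$-ball in $H_1$ of a non-abundant entity is definable from its name.

**Step 2: prepare known surroundings.** For each common $\rho$-color $\tau$ we define an $s$-ball $\beta_\tau$ and a set of candidate sites.

*Case A: some abundant entity has color $\tau$.* Let $\tau'$ be the least abundant $(\rho+2s)$-color refining $\tau$. Let $\beta_\tau$ be the least $s$-ball that fits $\tau'$. The candidates are the entities of color $\tau'$.

*Case B: otherwise.* Let $\beta_\tau$ be the least $s$-ball that belongs, in $H_1$, to at least $N/\kappa$ entities of color $\tau$. It exists by pigeonhole and is definable by (F3). These entities are the candidates.

In both cases $\beta_\tau$ is definable and fits $\tau$, and there are at least $2\Delta m$ candidates. Form $m$ disjoint groups of $2\Delta$ candidates for each $\tau$. Join two of these entities if their distance in $H_1$ is at most $4s+3$. This graph has degree at most $\Delta$. Haxell's theorem gives $m$ sites for every $\tau$, all at pairwise distance greater than $4s+3$.

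We now obtain, for each $\tau$, exactly $T(1+\kappa b)$ entities with $s$-ball $\beta_\tau$, called *prepared centers*. In Case B we take that many sites and leave them alone. In Case A we create each center from at most $b$ sites by Lemma A.5, with $i=\rho$ and $j=s$. The result is a $\rho$-rewiring $H_2$ of $H_1$.

The *zone* of a prepared center consists of the entities within distance $s+1$, in $H_1$, of the sites used for it. Different zones have distance greater than $2s+1$ in $H_1$, and each changed triplet lies in one zone. Therefore the constructions do not interfere, and the prepared centers have pairwise distance greater than $2s+1$ in $H_2$.

Every changed triplet has its ends within distance $s+1$ of abundant entities. Since $r+s+1\le2s$, (F1) gives:

**(F4)** An entity that is not common has the same $r$-ball in $H_1$ and $H_2$.

**Step 3: insert every possible ball.** For each common $\tau$ and each $r$-ball $B$ that fits $\tau$, insert $B$ a total of $T$ times by Lemma A.5, with $i=L$ and $j=r$. Each insertion uses fresh prepared centers of $\tau$ as sites. At least $T$ prepared centers of $\tau$ remain unused. Call the result $H_3$. It is an $L$-rewiring of $H$.

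The choices in this application of Lemma A.5 depend only on the $(r+L+1)$-balls of the sites. So we make them once, in the least way, on disjoint copies of $\beta_\tau$, and use them in all $T$ insertions.

An entity at distance greater than $2r+1$ from all used centers keeps its $r$-ball. For an entity within that distance, both its old and its new $r$-ball lie within distance $3r+1\le s$ of the centers of one insertion. Let $E(\tau,B)$ be the set of these old and new $r$-balls for an insertion of $B$. It is determined by $\beta_\tau$ and $B$, and it contains $B$. Hence $E=\bigcup_{\tau,B}E(\tau,B)$ is definable.

**Step 4: compute the profile.** Every $\gamma\in E$ occurs at least $T$ times in $H_3$. New balls occur in each of the $T$ insertions, and old balls occur near each of $T$ unused centers.

Now let $\gamma\notin E$. By the definition of $E$, the same entities have $r$-ball $\gamma$ in $H_2$ and $H_3$. None of them is common, because the $r$-ball in $H_2$ of a common entity fits its unchanged $\rho$-color and so lies in $E$. By (F4), they are exactly the entities that are not common and have $r$-ball $\gamma$ in $H_1$. Such entities are non-abundant by (F1). By (F3), their number capped at $T$ is definable.

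Thus the profile of $H_3$ is definable in $\mathrm{Sk}_L(H)$. ∎

### A.5 Proof of Theorems 3.1 and 4.1(1): two-way mode

Here distances are measured in the whole KG $G$. If no key lies within distance $L$ of $t$, then $w_L(t)$ has no labels and branches at most $d$ ways. There are finitely many such views, each defined by an LML formula, so a finite disjunction handles this case.

**Localization.** Otherwise, let $a$ be any key within distance $L$ of $t$. Form $H$ as follows.

- Restrict $G$ to the entities within distance $2L$ of $a$.
- Attach $d$ new leaves, by a fixed relation, to each key at distance exactly $2L$.
- If $h$ is missing, add an isolated query entity.

Added entities have no properties. Every key other than $h$ still has degree greater than $d$, so $H$ is a labeled KG. The view $w_L(t)$ is unchanged, and so is $\varphi(t)$.

For each shape $\tau(\bar z)$ of an $L$-color, including that of a key, put

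$$\psi_\tau(\bar z)=\exists y\,\big(\chi_L(y)=\tau(\bar z)\wedge\varphi(y)\big).$$

This is first-order. By Lemma A.3, it is unchanged by $L$-rewirings. By the same lemma, if $\chi_L(t)=\tau(\bar b)$, then $\varphi(t)$ is equivalent to $\psi_\tau(\bar b)$ in $H$.

We claim that $\psi_\tau$ is definable in $\mathrm{Sk}_{2L}(H)$. For $d\ge3$, apply Proposition A.6 with $2L$ in place of $L$.

For $d\le2$, every component of $U$ in $H$ contains an entity adjacent to a key. That entity has degree at most one inside $U$, so the component is a simple path. In such a forest, $\chi_{r+1}(u)$ determines the $r$-ball of $u$: unfold the color and delete at each step the entry leading back. The profile is therefore definable from the color counts without $\prec$. Lemma A.4 proves the claim, and uses $\prec$ only if $\varphi$ does.

**Translation.** It remains to express first-order statements about $\mathrm{Sk}_{2L}(H)$ by formulas of our logic, evaluated in $G$ with the variable $a$.

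Being within a given distance of $a$ is expressed by a walk to an entity $\doteq a$. Keys of $H$ are quantified through walks of length at most $2L$ from $a$. An added query entity is handled by a case distinction. Equality of keys is $\doteq$, and $R(b,b')$ is $\exists y\,(R(y,b')\wedge y\doteq b)$. That an entity of $G$ has a given color in $H$ is expressed by recursion on the color, with quantifiers restricted to distance $2L$ from $a$.

For the counting relations, let $i\ge2L$. Every $i$-color $\tau$ occurring on $U$ in $H$ contains a key. Fix a branch of $\tau$ leading to a key $b$. All entities of color $\tau$ have the same number $\mu\ge1$ of walks to $b$ that follow the relations of this branch through unlabeled entities. This number is determined by $\tau$. So at least $N$ entities have color $\tau$ exactly when at least $\mu N$ of the reversed walks from $b$ end in color $\tau$.

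Such a lower bound on walks is expressible by induction on their length. Indeed, a capped sum over $\mathcal N_R(z)$ is determined by the capped numbers of neighbors contributing each capped value. The new leaves add $d$ to one color count for each key at distance exactly $2L$, which is also expressible.

Finally, quantify $a$ and $\bar b$ existentially and take the disjunction, over all shapes, of $\chi_L(t)=\tau(\bar b)\wedge\psi_\tau(\bar b)$. This translation introduces no new use of $\prec$. Theorems 3.1 and 4.1(1) follow. ∎

### A.6 Proof of Theorem 4.1(2)

**The rule.** A *frame* of length $n\ge2$ consists of the following. It uses one property for each kind of entity and one relation for each kind of link.

- There are linearly ordered *indices* $1,\dots,n$.
- There is one entity for each set of indices, linked to its members.
- Each index has two *posts* $a,\bar a$ linked to it. The relation $\mathsf E$ matches the posts of $i$ bijectively with those of $i+1$. One post of index $1$ is the *start*, and one of index $n$ is the *end*.
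- For each post $a$ and index $j$ there is one *anchor* $[a,j]$, linked to $a$ and $j$.

Being a frame is first-order on finite structures. For the sets, require extensionality, an empty set, and closure under adding an index.

Take further relations $\mathsf V,\mathsf A,\mathsf B,\mathsf F,\mathsf S$. An *$\mathsf F$-walk* follows $\mathsf B,\mathsf F,\mathsf B^{-1}$ in this order, and an *$\mathsf S$-walk* follows $\mathsf B,\mathsf S,\mathsf B^{-1}$. A labeled KG is *well formed* if the keys in $\mathcal N_{\mathsf V}(h)$ form a frame and the following hold.

1. Each $X(a,j)=\mathcal N_{\mathsf A}([a,j])$ has two elements.
2. The $\mathsf F$-walks from $X(a,j)$ to $X(\bar a,j)$ form a bijection $F_{a,j}$. That is, each source starts exactly one and each target ends exactly one. For $j<n$, the $\mathsf S$-walks from $X(a,j)$ to $X(a,j+1)$ likewise form a bijection $S_{a,j}$.
3. For $j\in\{1,n\}$ the elements of $X(a,j)$ are keys. The map $F_{\bar a,j}F_{a,j}$ is the transposition for $j=1$ and the identity for $j=n$.

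Let $\varphi(x)$ say that $x=h$, the KG is well formed, and an $\mathsf E$-path in the frame joins the start to the end.

**EL-GNN learns the rule.** At $h$, well-formedness is an LML formula, by the translations of key quantifiers and walk counts in A.5. Also, $w_2(h)$ determines the frame. So Lemmas A.1 and A.2 apply.

**The rule is a plain first-order formula.** Fix a pair $a,\bar a$ in a well-formed KG. Identify each two-element set with $\mathbb Z_2$. Then $F_{a,j}$ and $S_{a,j}$ are translations by elements $f_{a,j}$ and $s_{a,j}$.

Let $j+1$ be the least index at which the two $F$-maps compose to the identity. This is symmetric in $a,\bar a$, and $j\ge1$. The equation $S_{\bar a,j}F_{a,j}=F_{a,j+1}S_{a,j}$ holds exactly when

$$e_a:=s_{\bar a,j}+f_{a,j}+f_{a,j+1}+s_{a,j}=0.$$

Now $e_a+e_{\bar a}=(f_{a,j}+f_{\bar a,j})+(f_{a,j+1}+f_{\bar a,j+1})=1$. So the equation, which is first-order, chooses exactly one post of each pair.

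A set $I$ of indices then specifies one post per index: the chosen post inside $I$ and the other post outside $I$. The required path exists exactly when some set entity specifies such a path. This is first-order and does not use $\prec$.

**The rule is not in LML.** Suppose it has a definition of depth $k$. Put $m=2^{k+2}$ and $n=2m$. For $Z\subseteq\{1,\dots,n-1\}$ we build a KG $G_Z$.

Its frame has posts $(i,\varepsilon)$ with $\varepsilon\in\mathbb Z_2$, start $(1,0)$ and end $(n,0)$. The relation $\mathsf E$ joins $(i,\varepsilon)$ to $(i+1,\varepsilon+\mathbf 1_{i\in Z})$. Every frame entity has a $\mathsf V$-triplet to $h$. The set $X((i,\varepsilon),j)$ consists of the two *cells* $(i,j,\varepsilon,\eta)$, $\eta\in\mathbb Z_2$, of *level* $j$. Put

$$F(i,j,\varepsilon,\eta)=(i,j,\varepsilon+1,\eta+\varepsilon\mathbf 1_{j\le m}),\qquad S(i,j,\varepsilon,\eta)=(i,j+1,\varepsilon,\eta)\quad(j<n).$$

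Each cell $u$ gets two auxiliary entities $u',u''$, with triplets $\mathsf B(u,u')$, $\mathsf B(u,u'')$, $\mathsf F(u',(Fu)')$ and, below level $n$, $\mathsf S(u'',(Su)'')$. So far, cells and auxiliary entities have degree at most three.

Attach $d+1$ leaves, by a separate relation, to each frame entity and each cell of level $1$ or $n$. These entities and $h$ are exactly the keys. The labels can be arbitrary, since LML does not depend on them. Then $G_Z$ is well formed, and $\varphi(h)$ holds exactly when $|Z|$ is even.

*Block $i$* consists of the posts of index $i$ with their anchors, cells, auxiliary entities and leaves. For $1<i<n$, the *flip* $\pi_i$ exchanges these posts and their anchors, applies $F$ to the cells of the block, and moves auxiliary entities and leaves accordingly. It fixes everything else.

The maps $F$ and $S$ commute except between levels $m$ and $m+1$. So $\pi_i(G_Z)$ differs from $G_{Z\triangle\{i-1,i\}}$ only in how $\mathsf S$ matches the same two-element sets between these levels.

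The automorphism $\eta\mapsto\eta+1$ moves no keys except cells of levels $1$ and $n$. These do not occur in the $k$-colors at levels $m$ and $m+1$. So the entities it exchanges there have equal $k$-colors, and the difference is a $k$-rewiring. By Lemmas A.2 and A.3, every LML formula $\theta$ of depth at most $k$ satisfies

$$G_Z\models\theta(\bar u)\iff G_{Z\triangle\{i-1,i\}}\models\theta(\pi_i\bar u).\tag{1}$$

*Claim.* Let $\theta$ have depth at most $q\le k$. Suppose the index $i$ differs by at least $2^{q+1}$ from $1$, from $n$, and from the index of each block meeting $\bar u$. Then $G_{\{i\}}\models\theta(\bar u)$ if and only if $G_\emptyset\models\theta(\bar u)$.

We use induction on $\theta$. Atoms do not mention triplets, and connectives are immediate. Consider $\exists^{\ge N}y\,(R(y,z)\wedge\theta')$ with $z$ in $\bar u$.

For each block $b$, choose $i_b\in\{i-2^q,i+2^q\}$ with $|i_b-b|\ge2^q$. Let $g_b$ be the product of the flips of the blocks $\min(i,i_b)+1,\dots,\max(i,i_b)$. It fixes $\bar u$ and preserves every block. For $v$ in block $b$, equation (1) and the induction hypothesis give

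$$G_{\{i\}}\models\theta'(\bar u,v)\iff G_{\{i_b\}}\models\theta'(\bar u,g_bv)\iff G_\emptyset\models\theta'(\bar u,g_bv).$$

For $v$ outside all blocks, the induction hypothesis applies directly.

The entity $z$ lies outside all blocks, or at least two blocks away from $i$ and from every flipped block. So $\mathcal N_R(z)$ is the same in $G_{\{i\}}$ and $G_\emptyset$, and $g_b$ permutes its intersection with block $b$. The numbers of witnesses therefore agree, which proves the claim.

Taking $\bar u=(h)$, $q=k$ and $i=m$, the supposed definition has the same value on $G_\emptyset$ and $G_{\{m\}}$. But $\varphi(h)$ is true in the first and false in the second. ∎

## B Limitations

Our results concern networks of fixed depth and first-order rules on KGs without self-loops. They say nothing about training or generalization. The single network in Theorem 3.1(a) may use arbitrary functions, while the simple networks in (b) may grow in width with the number of labels. We have not optimized the size of the translated formulas. For plain rules in the two-way mode with $d\ge3$, the translation uses $\prec$ although its value does not depend on the order, and we give no separate syntax for exactly these rules.
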